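# Two Timescale SPSA for ABR Flow Control with General Service Times and Finite or Infinite Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatnagar, Fu and Marcus proposed a two timescale simultaneous perturbation stochastic approximation (SPSA) algorithm for tuning multilevel feedback policies in a queue with sampled observations and delays. They analyzed it for exponential service times and a finite buffer, and posed the case of general service times, with a finite or infinite buffer, as an open problem. We solve this problem. Suppose that the cost of queue length $q$ grows at most like $q^p$, $p\ge0$, that the service time has a finite moment of order $p+1$, and, if the buffer is infinite, that the rates allowed at the top policy level are stable. Then the average cost is continuously differentiable. With small symmetric perturbations the algorithm converges almost surely to any prescribed neighborhood of the set of Karush–Kuhn–Tucker points, and with slowly vanishing ones it converges to this set. For an infinite buffer and a cost of order $q^p$, $p>0$, the moment condition is necessary for the average cost to be finite. Under our hypotheses the gradient need not be Hölder continuous of any order.

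**Key Words** Two timescale SPSA, multilevel feedback policy, heavy tailed service times, differentiability of stationary expectations.

## 1 Introduction

In rate based flow control for available bit rate (ABR) service, a source adjusts its rate according to periodic and delayed reports of the queue length at a bottleneck node. A multilevel policy divides the queue lengths into $N$ bands and assigns one rate to each band. Bhatnagar, Fu and Marcus [4] optimize these rates by combining the SPSA technique of Spall [19] with the two timescale scheme of [3]; see also the journal version [5]. Their main result, Theorem 2.1 of [4], is almost sure convergence to a neighborhood of the stationary points of the average cost. It assumes exponential service times, a finite buffer, and local minima that lie in the interior of the constraint set. The first two assumptions make the system a finite Markov chain, whose stationary distribution is differentiable by [17]. Differentiability for general service times, with a finite or infinite buffer, is stated in [4] as an open problem.

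Later work on stochastic approximation with Markov noise gives quantitative conclusions, but under hypotheses that this model need not satisfy. Tadić and Doucet [20] bound the asymptotic bias of gradient search when the gradient is locally Lipschitz and the Poisson equation has a regular solution. Liu, Li and Wai [13] analyze a two timescale derivative free method with a Lipschitz gradient and geometric mixing. Singh, Borkar and Moulines [18] obtain rates for projected two timescale recursions driven by a finite chain. Among results for queues, L'Ecuyer and Glynn [12] prove convergence of simulation based optimization for the $GI/G/1$ queue without feedback, and Chen, Hong and Liu [6] learn threshold policies for birth and death processes.

On the question of differentiability, the criterion of [7] for stationary expectations requires geometric ergodicity. The closest work is that of Rhee and Glynn [16], whose Lyapunov criteria remove this requirement and are illustrated on waiting times in a queue with Pareto service and no feedback. We know of no earlier result that gives differentiability or convergence for a feedback controlled queue under only the moment needed for the objective to be finite.

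In this paper we prove both under that moment, for the algorithm of [4] with symmetric perturbations. The service distribution need not have a density or a finite variance. The buffer may be infinite, subject to the usual stability condition, and the cost may grow polynomially. Minima may lie on the boundary of the constraint set, as many of the policies reported in [4] do. For a bounded cost a finite mean service time suffices. For the cost $|q-N_0|$ used in the experiments of [4], a stable infinite buffer system requires exactly a finite second moment.

Three difficulties arise. First, the direct likelihood ratio bound on the derivative of the cost of an excursion of size $s$ is of order $s^{p+3/2}$, which would cost an extra half moment. We reduce it to $s^{p+1}$. Second, the average cost can be so rough that Sard's theorem does not apply, and a $C^1$ function can be nonconstant on a connected set of critical points [21]. We show that the average cost is analytic in all rates but one, and that this is enough. Third, a single service time can outlast many parameter updates. We therefore control the simulation error over groups of updates.

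Section 2 describes the model and the algorithm and states the main theorem. Section 3 shows that the moment condition and the degree of smoothness are sharp. Section 4 contains concluding remarks. The convergence analysis is in the Appendix.

## 2 The Optimization Problem

The node is a single server with a buffer of size $B\in\{1,2,\dots,\infty\}$. Service times are i.i.d. copies of a random variable $V>0$. Let $q(t)$ be the right continuous number of packets at the node, including the one in service, and let $q_n=q(nT)$, where $T>0$ is the sampling period. Packets that find $B$ packets present are lost.

There are two input streams. The uncontrolled stream is a Markov modulated Poisson process. Its intensity is $\lambda_{u,X(t)}\ge0$, where $X$ is an irreducible Markov process on a finite set $S_u$, and its stationary mean rate is $\bar\lambda_u$. The ABR stream is a controlled Poisson process. Given thresholds $-1=a_0<a_1<\dots<a_{N-1}<a_N=B$ and a parameter $\theta=(\lambda_1,\dots,\lambda_N)$, the rate computed at time $nT$ is

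$$\lambda_c(n)=\lambda_i\quad\text{if } a_{i-1}<q_n\le a_i. \tag{2.1}$$

We call $i$ the level of the sample $q_n$. This rate governs ABR arrivals at the node during $(nT+D,(n+1)T+D]$, where $D\ge0$ is the sum of the information and propagation delays. The initial state is fixed and arbitrary. We wish to minimize

$$J(\theta)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n h(q_j) \tag{2.2}$$

over $C=\prod_{i=1}^N[\lambda_{i,\min},\lambda_{i,\max}]$, where $0<\lambda_{i,\min}<\lambda_{i,\max}<\infty$.

**Assumption (M)** For some real $p\ge0$ we have $\sup_q|h(q)|/(1+q)^p<\infty$ and $E[V^{p+1}]<\infty$. If $B=\infty$, then also $(\lambda_{N,\max}+\bar\lambda_u)E[V]<1$.

When $B<\infty$ one may take $p=0$, and (M) says only that $E[V]<\infty$. Let $\Theta=(0,\infty)^N$ if $B<\infty$. If $B=\infty$, let $\Theta$ be the part of this set where $(\lambda_N+\bar\lambda_u)E[V]<1$. In both cases $\Theta$ is open and contains $C$.

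We now recall the algorithm of [4]. Fix $\alpha\in(1/2,1)$. Put $a(j)=1/j$, $b(0)=1$, $b(m)=m^{-\alpha}$ for $m\geq1$, and

$$n_0=1,\qquad n_{m+1}=\min\Big\{l>n_m:\sum_{j=n_m+1}^l a(j)\ge b(m)\Big\}.$$

The indices $n_m<j\le n_{m+1}$ form *batch* $m$. Let $\pi=(\pi_1,\dots,\pi_N)$ be the projection onto $C$. The perturbations $\Delta(m)=(\Delta_{m,1},\dots,\Delta_{m,N})$ satisfy the following condition, which holds for the usual random signs.

**Condition (A)** The variables $\Delta_{m,i}$ are i.i.d., bounded and symmetric, and $E[\Delta_{m,i}^{-2}]<\infty$.

Two simulations are run without restarts. Their random inputs are independent of each other and of the perturbations. During batch $m$, the first computes the rates (2.1) with parameter $\pi(\theta(m)-\delta_m\Delta(m))$, and the second with $\pi(\theta(m)+\delta_m\Delta(m))$, where $\delta_m>0$ is deterministic. Denote their samples by $q_j^1$ and $q_j^2$. Starting from $\theta(0)\in C$, the components of $\theta(m)$ are updated by

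$$\lambda_i(m+1)=\pi_i\Big(\lambda_i(m)+\sum_{j=n_m+1}^{n_{m+1}}a(j)\,\frac{h(q_j^1)-h(q_j^2)}{2\delta_m\Delta_{m,i}}\Big). \tag{2.3}$$

For $\delta_m\equiv\delta$, this is algorithm (2.8) of [4].

Let $\Xi(\theta)=\lim_{s\downarrow0}s^{-1}\big(\pi(\theta-s\nabla J(\theta))-\theta\big)$ be the projected negative gradient. Then $K=\{\theta\in C:\Xi(\theta)=0\}$ is the set of equilibria of the o.d.e. $\dot\theta=\Xi(\theta)$, that is, the set of Karush–Kuhn–Tucker points. Let $K^\eta$ be the set of points of $C$ within distance $\eta$ of $K$.

**Theorem 2.1** *Suppose that Assumption (M) and Condition (A) hold.*

*(a) For every $\theta\in\Theta$, the limit (2.2) exists a.s. and is a finite constant that does not depend on the initial state. The function $J$ is continuously differentiable on $\Theta$. It is real analytic if $B<\infty$.*

*(b) For every $\eta>0$ there is $\bar\delta>0$ such that, if $\delta_m\equiv\delta\in(0,\bar\delta]$, then $\theta(m)$ converges to $K^\eta$ a.s.*

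*(c) There is a deterministic sequence $\gamma_m\to\infty$, depending on the model, on $\alpha$ and on the law of the perturbations, with the following property. If $\delta_m\to0$ and $\inf_m\gamma_m\delta_m>0$, then a.s. $\theta(m)$ converges to $K$ and $J(\theta(m))$ converges. If $E[V^{p'+1}]<\infty$ for some $p'>p$, this conclusion holds for $\delta_m=\delta(m+1)^{-\kappa}$ with any $\delta>0$ and $0<\kappa<\alpha-1/2$.*

**Remark** In [4] the perturbations are only required to have mean zero. We use symmetry solely near the boundary of $C$, where the projection distorts the perturbations; the bias calculation in Lemma A.5 of [4] is for inactive projections. With mean zero in place of symmetry, (b) and (c) remain true a.s. on the event that, for all large $m$, the distance from $\theta(m)$ to the boundary is at least $\delta_m\operatorname{ess\,sup}|\Delta_{0,1}|$.

## 3 Sharpness of the Results

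We first consider the moment condition. For $p=0$ and $B=\infty$, a finite mean is part of the stability condition. For unbounded costs we have the following.

**Proposition 3.1** *Let $B=\infty$, $p>0$, $h\ge0$ and $\liminf_{q\to\infty}h(q)/q^p>0$. If $E[V]<\infty$ and $E[V^{p+1}]=\infty$, then the limit (2.2) is $+\infty$ a.s. for every $\theta\in(0,\infty)^N$.*

**Proof** The ABR stream contains a Poisson substream of rate $\underline\lambda=\min_i\lambda_i$. Let $V_k$ be the length of the $k$th service begun after time zero. Let $I_k$ indicate that the substream has at least $\underline\lambda V_k/4$ points in the first half of this service. The pairs $(V_k,I_k)$ are i.i.d., and $P(I_k=1\mid V_k=s)\to1$ as $s\to\infty$.

For suitable $c,s_0>0$, the samples taken in the second half of the service cost at least $cV_k^{p+1}I_k1\{V_k\ge s_0\}$, which has infinite mean. The $k$th service ends by time $O(k)$ a.s., since $E[V]<\infty$ and the idle periods are dominated by i.i.d. exponential variables. The strong law of large numbers gives the claim. $\square$

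Next we show that continuity of $\nabla J$ cannot be improved to Hölder continuity. In particular, convergence theorems that assume a Lipschitz gradient do not cover Theorem 2.1.

**Proposition 3.2** *There are a model with $N=1$ and $B=\infty$ and a bounded cost, satisfying (M) with $p=0$, for which $J'$ is not Hölder continuous of any order on $C$.*

**Proof** Take no uncontrolled traffic and $C=[1/8,1/4]$. Put $s_k=2^{2^k}$ and $P(V=s_k)=2^{-k}/s_k$ for $k\ge1$, and place the remaining mass at $1$. Then $E[V]<2$. The system is an $M/G/1$ queue, and the law of $q(t)$ converges to the Pollaczek–Khinchine distribution.

Write $J_h$ for the average cost of a bounded, possibly complex, function $h$. If $h(q)=(1-w)^q$ with $|1-w|=1$ and $w\ne0$, then

$$J_h(\lambda)=(1-\lambda E[V])\,\frac{1-wf(\lambda)}{1-f(\lambda)},\qquad f(\lambda)=\frac{1-E[e^{-\lambda wV}]}{w}.$$

Here $|f|\le1/2$, and $f'(\lambda)=E[Ve^{-\lambda wV}]$ is bounded by $2$. Hence $J_h'=f_1+f_2f'$, where $f_1$ and $f_2=(1-\lambda E[V])(1-w)/(1-f)^2$ are Lipschitz uniformly in $w$, and $|f_2|\ge2/9$.

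Choose $w=1-\exp(is_k^{-1/2})$, and compare $\lambda=1/8$ with $\lambda^{(k)}=1/8+s_k^{-1/2}$. The atom $s_k$ contributes to $f'(\lambda^{(k)})-f'(\lambda)$ a term whose modulus is asymptotic to $2^{-k}e^{-1/16}|e^i-1|$. The smaller atoms contribute $O(s_{k-1}/s_k)$, and the larger ones $O(e^{-s_k/32})$. Thus $|J_h'(\lambda^{(k)})-J_h'(\lambda)|\ge c2^{-k}$ for large $k$, with $c>0$.

The linear functionals $h\mapsto4^k\big(J_h'(\lambda^{(k)})-J_h'(\lambda)\big)$ on real bounded sequences are continuous, because by Theorem 2.1(a) they are pointwise limits of continuous ones. Taking real and imaginary parts above shows that their norms tend to infinity. By the uniform boundedness principle, some bounded real $h$ satisfies $|J_h'(\lambda^{(k)})-J_h'(\lambda)|\ge4^{-k}$ infinitely often. Since $\lambda^{(k)}-\lambda=2^{-2^{k-1}}$, the claim follows. $\square$

## 4 Conclusions and Extensions

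With symmetric perturbations, the convergence theorem of [4] holds for arbitrary service distributions and for finite or stable infinite buffers, provided that the service time has one more moment than the growth order of the cost. No assumption on the location of the minima is needed.

Theorem 2.1 concerns stationary points. It does not assert that the limit is a local minimum, and it gives no rate of convergence. It would be of interest to obtain such refinements under polynomial tails, and to treat several bottleneck nodes, where the decomposition into excursions used below is not available.

## Appendix: Convergence Analysis

Assumption (M) is in force throughout. The letter $c$ denotes a positive finite constant that may change from line to line. Rates are confined to compact sets, $\Lambda$ bounds the total arrival intensity, and all arrival streams are constructed by thinning Poisson processes. For a function on the integers we write $\mathsf df(k)=f(k+1)-f(k)$.

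We begin with $B=\infty$ and the behavior of the queue above the top threshold. Fix an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ with $(\lambda_++\bar\lambda_u)E[V]<1$. Let $z=(y,r,x)$, where $y\ge1$ is an integer, $r>0$ and $x\in S_u$, and put $|z|=y+r$. Let $\Pi$ be a Poisson process of rate $\lambda\in[\lambda_-,\lambda_+]$, let $U$ be the uncontrolled stream with $X(0)=x$, and put $A=\Pi+U$. Let $R$ count the epochs $r,\ r+V_1,\ r+V_1+V_2,\dots$. For all $t\ge0$ define

$$Q(t)=y+A(t)-R(t),\qquad M(t)=\Pi(t)-\lambda t,\qquad \sigma=\inf\{t:Q(t)=0\}.$$

We call $Q$ on $[0,\sigma]$ the *excursion* from $z$. Under the thinning coupling, $\sigma$ is nondecreasing in $\lambda$, $y$ and $r$. A subscript $+$ refers to $\lambda=\lambda_+$. Put $\Gamma=y+\sigma_++A_+(\sigma_+)$. In Lemmas A.1–A.3 the constants do not depend on $z$ or $\lambda$, and $h$ is any function on $\mathbb Z$ with $|h(k)|\le c(1+|k|)^p$.

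**Lemma A.1** *(i) $E[\Gamma^{p+1}]\le c|z|^{p+1}$.*

*(ii) If $f$ is measurable and $|f|\le1$, then $E[f(\sigma,X(\sigma))]$ is $C^1$ in $\lambda$, with derivative bounded by $c|z|$. These derivatives are equicontinuous as $f$ varies and $z$ ranges over a bounded set.*

**Proof** (i) We use two facts about a random walk whose steps have a finite absolute moment of order $s\ge1$ [8, Theorems 3.3.1 and 1.5.2]. If the mean step is positive, the first passage time above a fixed level has a finite $s$th moment. For any stopping time $\nu$, the $s$th absolute moment of the stopped walk is at most $cE[\nu^s]$.

Cut time at the returns of the chain $X(nT)$ to $x$. At rate $\lambda_+$, let $\tau_i$, $A_i$ and $\omega_i$ be the length of the $i$th piece, its number of arrivals and their total service requirement. These triples are i.i.d. The first two entries have all moments, $E[\omega_i^{p+1}]<\infty$, and

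$$E[\tau_i-\omega_i]=\big(1-(\lambda_++\bar\lambda_u)E[V]\big)E[\tau_i]>0.$$

Let $\nu$ be the first $n$ for which $\sum_{i\le n}(\tau_i-\omega_i)$ exceeds the initial work $\omega_0=r+V_1+\dots+V_{y-1}$. Given $\omega_0$, the variable $\nu$ is at most a sum of $\lceil\omega_0\rceil$ copies of the first passage time above $1$. Minkowski's inequality gives $E[\nu^{p+1}]\le c|z|^{p+1}$. Since $\sigma_++A_+(\sigma_+)\le\sum_{i\le\nu}(\tau_i+A_i)$, the claim follows.

(ii) Put $f_n(\lambda)=E[f(\sigma,X(\sigma))1\{\sigma\le n\}]$. Differentiating the Poisson likelihood on $[0,n]$ and using optional sampling, we obtain

$$f_n'(\lambda)=\lambda^{-1}E[f(\sigma,X(\sigma))1\{\sigma\le n\}M(\sigma)],\qquad |f_n''|\le c(1+n)^2.$$

Now $E[M(\sigma)^2]=\lambda E[\sigma]\le c|z|$ and $P(\sigma>n)\le c|z|/n$. By the Cauchy–Schwarz inequality, $|f_n'|\le c|z|$, and $f_n'$ converges uniformly with error at most $c|z|n^{-1/2}$. $\square$

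We next consider the cost accumulated in continuous time. The proof uses the first passage matrix of Neuts [15] and the device of differentiating a Poisson functional by adding a point (see [11]).

**Lemma A.2** *The function $\Psi(\lambda,z)=E\int_0^\sigma h(Q(t))\,dt$ is $C^1$ in $\lambda$, and $|\Psi|+|\partial_\lambda\Psi|\le c|z|^{p+1}$.*

**Proof** The bound on $\Psi$ follows from Lemma A.1(i). With $\mathsf d$ acting on $y$, we first show that

$$|\mathsf d\Psi(\lambda,z)|\le c|z|^p. \tag{A.1}$$

Let $\Psi_j(x)$ be the expected cost from $Q=j$ and $X=x$ when a service is just beginning, with $\Psi_0=0$. Let $G$ be the transition matrix of $X$ over a passage from $j$ to $j-1$; it does not depend on $j$. Let $g_j(x)$ be the expected cost of this passage. Then $|g_j|\le cj^p$ by Lemma A.1(i), and

$$\Psi_j=\sum_{i=1}^jG^{j-i}g_i .$$

A passage may consist of one service with no arrivals, so the entries of $G$ are bounded away from zero uniformly in $\lambda$. Hence $\|G^{k+1}-G^k\|$ decays geometrically, and $|\Psi_{j+1}-\Psi_j|\le c(1+j)^p$. This proves the required bound for the second term of

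$$\Psi(\lambda,z)=\sum_{k\ge0}h(y+k)\,o_k+E\big[\Psi_{y+A(r)-1}(X(r))\big],\qquad o_k=E\int_0^r1\{A(t)=k\}\,dt.$$

For the first term, let $m_k(x)$ be the expected total time during which $A=k$, with $m_k=0$ for $k<0$. Then

$$o_k=m_k(x)-E[m_{k-A(r)}(X(r))].$$

We have $m_0\le1/\lambda_-$ and $m_k=G_a^km_0$, where $G_a$ is the transition matrix of $X$ between successive arrivals. Its entries are also bounded away from zero, so $|m_k-m_{k-1}|$ decays geometrically. Summation by parts gives

$$\Big|\sum_k\mathsf dh(y+k)\,o_k\Big|\le\sum_k|h(y+k)|\,|o_{k-1}-o_k|\le cE[(y+A(r))^p]\le c|z|^p .$$

This proves (A.1).

For $\lambda<\lambda'$, obtain the stream of rate $\lambda'$ by adding an independent Poisson stream of rate $\lambda'-\lambda$, and insert its points one at a time in chronological order. Let $\sigma'$ be the duration of the excursion at rate $\lambda'$, and let $z'(t)$ be its state, consisting of $Q$, the residual service time and $X$. A point inserted at time $t$ changes the conditional expected cost by $1\{t<\sigma'\}\,\mathsf d\Psi(\lambda,z'(t-))$. All the costs involved are bounded by $c\Gamma^{p+1}$, and $|z'(t)|\le\Gamma$ for $t<\sigma'$. Summing over the points and using the compensation formula, we get

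$$\frac{\Psi(\lambda',z)-\Psi(\lambda,z)}{\lambda'-\lambda}=E\int_0^{\sigma'}\mathsf d\Psi(\lambda,z'(t))\,dt .$$

By (A.1), the integral is bounded by $c\Gamma^{p+1}$. In particular $\Psi$, and hence $\mathsf d\Psi$, is continuous in $\lambda$. As $\lambda,\lambda'\to\lambda_0$, the path at rate $\lambda'$ a.s. eventually agrees on $[0,\sigma_+]$ with the path at rate $\lambda_0$. By dominated convergence the quotient has a limit as $(\lambda,\lambda')\to(\lambda_0,\lambda_0)$, for every $\lambda_0$. Thus $\Psi$ is $C^1$, with the stated bound. $\square$

The next lemma is the main estimate. The sampled cost differs from the continuous time cost by first differences in the queue length, and a summation by parts against the Poisson weights gains a factor $t^{-1/2}$ at time $t$.

**Lemma A.3** *The function $\Phi(\lambda,z)=E\sum_{n\ge0}1\{nT<\sigma\}h(Q(nT))$ is $C^1$ in $\lambda$, and $|\Phi|+|\partial_\lambda\Phi|\le c|z|^{p+1}$.*

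**Proof** The bound on $\Phi$ follows from Lemma A.1(i). With $\bar\sigma=T\lceil\sigma/T\rceil$, we have

$$\Phi=\frac\Psi T+\frac1TE\int_\sigma^{\bar\sigma}h(Q(s))\,ds+\sum_{n\ge0}\Phi_n, \tag{A.2}$$

where, writing $t=nT$,

$$\Phi_n=E\Big[1\{\sigma>t\}\Big(h(Q(t))-\frac1T\int_t^{t+T}h(Q(s))\,ds\Big)\Big].$$

The numbers of arrivals and of epochs of $R$ in an interval of length $T$ have moments of all orders, bounded uniformly in the state at its start. So the middle term of (A.2) has the form $E[f_\lambda(\sigma,X(\sigma))]$, where $f_\lambda$ and its first two derivatives in $\lambda$ are uniformly bounded. By Lemma A.1(ii), this term is $C^1$ with derivative at most $c|z|$. It remains to show that each $\Phi_n$ is $C^1$, and that $\sum_n|\Phi_n'|$ converges uniformly in $\lambda$ and is at most $c|z|^{p+1}$.

*Step 1: summation by parts.* Put $h_l(k)=-\sum_{j=0}^{l-1}h(k+j)$ for $l\ge0$, and $h_l(k)=\sum_{j=l}^{-1}h(k+j)$ for $l<0$. Then $\mathsf dh_l(k)=h(k)-h(k+l)$. Let $g(k)$ be the conditional expectation of

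$$\frac1T\int_t^{t+T}h_{Q(s)-Q(t)}(k)\,ds$$

given $X(t)$ and the residual service time at $t$. It is $C^1$ in $\lambda$, and

$$|g(k)|+|\partial_\lambda g(k)|\le c(1+|k|)^p,\qquad \Phi_n=E[1\{\sigma>t\}\,\mathsf dg(Q(t))].$$

This settles $n=0$, so let $n\ge1$.

Let $\mathcal G$ be generated by $X$, $U$ and the service times. Both $g$ and $y_t=y+U(t)-R(t)$ are $\mathcal G$-measurable. Put

$$\varphi(k)=P(\sigma>t\mid\mathcal G,\ \Pi(t)=k).$$

Given their number, the points of $\Pi$ in $[0,t]$ are independent and uniform. Hence $\varphi$ does not depend on $\lambda$ and is nondecreasing in $k$. Let $\psi$ be the Poisson$(\lambda t)$ mass function, and put

$$\psi_1(k)=\psi(k-1)-\psi(k)=\psi(k)\frac{k-\lambda t}{\lambda t},\qquad \psi_2(k)=\psi_1(k-1)-\psi_1(k)=\psi(k)\frac{(k-\lambda t)^2-k}{(\lambda t)^2}.$$

Then $\Phi_n=E\sum_k\psi(k)\varphi(k)\,\mathsf dg(y_t+k)$ and $\partial_\lambda\psi=t\psi_1$. Thus $\Phi_n$ is $C^1$, and summation by parts yields

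$$\begin{aligned}\Phi_n'={}&E\sum_k\psi(k)\varphi(k)\,\mathsf d\partial_\lambda g(y_t+k)+tE\sum_k\psi_2(k)\varphi(k)\,g(y_t+k)\\&-tE\sum_k\psi_1(k)\,\mathsf d\varphi(k)\,g(y_t+k+1).\end{aligned}$$

In every nonzero term, $0\le y_t+k\le y+U(t)+k$. Since $A(t)$ is dominated by a Poisson$(\Lambda t)$ variable, the terms with $U(t)+k>2\Lambda t$ contribute at most $cy^pe^{-t/c}$. In the other terms, $g$ and $\partial_\lambda g$ are bounded by $c(y+t)^p$, and

$$|\psi_1(k)|\le c\psi(k),\qquad t|\psi_2(k)|\le c\psi(k)\big(1+(k-\lambda t)^2/t\big).$$

With $\bar F(t)=P(\sigma_+>t)$, it follows that

$$|\Phi_n'|\le c(y+t)^p\Big(e^{-t/c}+\bar F(t)+tE\sum_k\psi(k)\,\mathsf d\varphi(k)+E\Big[1\{\sigma>t\}\frac{M(t)^2}t\Big]\Big). \tag{A.3}$$

The first two terms do not depend on $\lambda$, and by Lemma A.1(i) they sum over $n$ to at most $c|z|^{p+1}$.

*Step 2: the third term of (A.3).* Let $\sigma+\sigma_1$ be the first time that $Q=-1$. An additional arrival before $\sigma$ moves the end of the excursion to $\sigma+\sigma_1$, and one after $\sigma$ has no effect. Integrating over the position of this arrival gives

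$$tE\sum_k\psi(k)\,\mathsf d\varphi(k)=E\big[\sigma1\{\sigma\le t<\sigma+\sigma_1\}\big].$$

By Lemma A.1(i), the conditional law of $\sigma_1$ given the past at $\sigma$ is stochastically dominated, for all $\lambda$, by that of a fixed variable $\sigma_*$ with $E[\sigma_*^{p+1}]<\infty$. Take $\sigma_*$ independent of $\sigma_+$. The contribution of the third term to $\sum_{n\ge l}|\Phi_n'|$ is then at most

$$cE\big[\sigma_+(1+\sigma_*)(y+\sigma_++\sigma_*)^p\,1\{\sigma_++\sigma_*>lT\}\big].$$

This is at most $c|z|^{p+1}$, does not depend on $\lambda$, and tends to zero as $l\to\infty$.

*Step 3: the fourth term of (A.3).* Let $j_*$ be the largest $j$ with $2^{-j}t\ge T$. Put $t_j=2^{-j}t$ for $0\le j\le j_*$, $t_{j_*+1}=0$, and

$$\xi_j=\frac{M(t_j)-M(t_{j+1})}{\sqrt{t_j}} .$$

Each moment of $\xi_j$ is bounded uniformly, and $\xi_j$ is independent of $\{\sigma>t_{j+1}\}$. We have

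$$\frac{M(t)^2}t\le c\sum_{j\le j_*}2^{-j/2}\xi_j^2,\qquad \xi_j^2\le2^{j/4}+2^{-j(p+2)}|\xi_j|^{8p+18}.$$

For the last summand, replace $1\{\sigma>t\}$ by the larger $1\{\sigma>t_{j+1}\}$ and use independence. This gives

$$E\Big[1\{\sigma>t\}\frac{M(t)^2}t\Big]\le c\bar F(t)+c\sum_{j\ge0}2^{-j(p+2)}\bar F(2^{-j-1}t)+ct^{-p-2}.$$

The right side does not depend on $\lambda$, and

$$\sum_{n\ge1}(y+nT)^p\,\bar F(2^{-j-1}nT)\le c\,2^{j(p+1)}E[\Gamma^{p+1}].$$

Summing over $j$ and using Lemma A.1(i) completes the proof. $\square$

We now return to the feedback system, with either kind of buffer. Put $H=D+T$. Let $L=\max(a_{N-1},0)$ if $B=\infty$, and $L=B-1$ otherwise. Let $s_0<s_1<\cdots$ be the departure instants that leave at most $L$ packets behind, and call $[s_k,s_{k+1})$ *stage* $k$. Let $\zeta_k$ consist of $q(s_k)$, $X(s_k)$, $s_k\bmod T$, and the levels of the last $\lceil H/T\rceil$ samples taken before $s_k$. For fixed $\theta$, the sequence $\{\zeta_k\}$ is a Markov chain, and we denote its kernel by $P_\theta$. The history $\mathcal F_t$ records a service time only as it elapses.

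Consider a stage that begins at time $s$ with $q$ packets, and let $u$ be the time of the $(L+1-q)$th arrival after $s$. If the stage has not ended by time $u$, the queue exceeds $L$ from $u$ until the stage ends. Let $v$ be the first sampling instant not earlier than $u+H$ if $B=\infty$, and let $v=u$ if $B<\infty$. The part of the stage before $v$ is its *head*. The rest, if any, is its *tail*.

If $B<\infty$, the buffer is full throughout the tail, so the tail is unaffected by $\theta$. If $B=\infty$, then $q(v+\cdot)-L$ is, during the tail, an excursion with rate $\lambda_N$ from a random state $z$. The next value of $\zeta$ is then a function of $(\sigma,X(\sigma))$ for this excursion.

The time $u-s$ is dominated by a fixed gamma variable. Let $N_*$ be $L+1$ plus the number of points in $(u,u+H+T]$ of the dominating Poisson process of rate $\Lambda$. Then $N_*$ has a fixed law with all exponential moments, and it is independent of the successive service times $V_1,V_2,\dots$ begun from time $s$ on. At most $N_*$ packets are present initially or arrive during the head, and

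$$y\le N_*,\qquad r\le V_1+\dots+V_{N_*}\qquad\text{for } z=(y,r,x). \tag{A.4}$$

Finally, put

$$Y_k=\Big(1+s_{k+1}-s_k+\max_{s_k\le t<s_{k+1}}q(t)\Big)^{p+1}.$$

**Lemma A.4** *(i) Let the ABR intensity be any nonanticipating process with values in a fixed compact subinterval of $(0,\infty)$. If $B=\infty$, suppose that it is at most $\lambda_+$ whenever the sample in force has level $N$. Then all $s_k$ are a.s. finite, and there is a fixed integrable variable $Y$ with $P(Y_k>t\mid\mathcal F_{s_k})\le P(Y>t)$ for all $k$ and $t$.*

*(ii) For $\theta$ in a compact subset of $\Theta$, there are $\varepsilon>0$ and probability measures $\mu_\theta$ such that $P_\theta^{L+1}(\zeta,\cdot)\ge\varepsilon\mu_\theta$ for all $\zeta$.*

**Proof** (i) If $B<\infty$, a stage lasts at most $u-s+V_1$, and the claim is clear. Let $B=\infty$. The head lasts at most $u-s+H+T$, and the queue during it is at most $N_*$. The tail is dominated pathwise by the excursion from $z$ at rate $\lambda_+$.

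By monotonicity and (A.4), the conditional probability that this excursion has $\Gamma>t$ is at most

$$\sum_{x\in S_u}E\big[P_{(N_*,\,V_1+\dots+V_{N_*},\,x)}(\Gamma>t)\big].$$

This is a fixed function of $t$, and it is integrable against $t^p\,dt$ by Lemma A.1(i). A union bound over the head and the tail gives $Y$. The same comparison shows that the queue cannot remain above $L$ forever from the initial state, so $s_0<\infty$.

(ii) With probability at least $E[e^{-\Lambda V}]$, nothing arrives during the first service of a stage. The stage then takes $q$ to $\max(q-1,0)$. So the queue is empty after $L$ stages with probability bounded away from zero.

Fix $x_0\in S_u$. From an empty queue, with probability bounded away from zero, nothing arrives up to the $(\lceil H/T\rceil+2)$th subsequent sampling instant and $X=x_0$ at that instant. The law of the next $\zeta$ then no longer depends on the starting state. $\square$

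By (ii), $P_\theta$ has a unique invariant law $\nu_\theta$. Its powers converge to $\nu_\theta$ geometrically in total variation, uniformly in the starting state and in $\theta\in C$. Let $\rho_\theta^h(\zeta)$ be the expected sum of $h(q_j)$ over the sampling instants of a stage started at $\zeta$, and let $\rho^1_\theta(\zeta)$ be the expected number of these instants. Both are bounded by (i). Also $\nu_\theta\rho_\theta^1>0$, since $\nu_\theta$ charges the empty queue. For now we *define*

$$J(\theta)=\frac{\nu_\theta\rho_\theta^h}{\nu_\theta\rho_\theta^1}. \tag{A.5}$$

Corollary A.2 will identify this with (2.2).

Call a real function of $(x,t)\in\mathbb R^n\times\mathbb R$ *partially analytic* if, near each point of its open domain, it extends to a jointly $C^1$ function of $(x,t)\in\mathbb C^n\times\mathbb R$ that is holomorphic in $x$. The next theorem answers the question posed in [4].

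**Theorem A.1** *The function $J$ is partially analytic on $\Theta$, with $x=(\lambda_1,\dots,\lambda_{N-1})$ and $t=\lambda_N$. If $B<\infty$, it is real analytic.*

**Proof** Fix $\theta_0\in\Theta$, and take $\underline\lambda>0$ smaller than all its components. Let $E^0_\zeta$ refer to a stage whose head has constant ABR rate $\underline\lambda$. Let $t_i$ be the time in the head during which level $i$ is in force, and let $k_i$ be the number of ABR arrivals in that time. The head ends at a stopping time that is a.s. finite under both laws, so its likelihood ratio is

$$\mathcal L_\theta=\prod_{i=1}^N(\lambda_i/\underline\lambda)^{k_i}e^{-(\lambda_i-\underline\lambda)t_i}.$$

This is an entire function of $\theta$. In a small complex neighborhood of $\theta_0$ we have $\operatorname{Re}\lambda_i>\underline\lambda$. There $\mathcal L_\theta$ is bounded by $c^{N_*}$, and by Cauchy's estimate so are its first two derivatives.

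Let $B=\infty$, and write $\zeta'$ for the state at the end of the stage. Then

$$P_\theta f(\zeta)=E_\zeta^0\Big[\mathcal L_\theta\Big(1\{\text{no tail}\}f(\zeta')+1\{\text{tail}\}E_{\lambda_N,z}[f(\zeta')]\Big)\Big],$$

$$\rho_\theta^h(\zeta)=E_\zeta^0\Big[\mathcal L_\theta\Big(\text{cost of the head}+1\{\text{tail}\}\Phi(\lambda_N,z)\Big)\Big],$$

where $\Phi$ is formed with the cost $h(L+\cdot)$, extended by zero. These formulas make sense for complex $\lambda_1,\dots,\lambda_{N-1}$.

By (A.4), $c^{N_*}|z|^{p+1}$ is bounded by an integrable variable whose law does not depend on $\zeta$. The cost of the head is at most $c(1+u-s)N_*^p$. Apply Lemma A.1(ii) on $\{|z|\le n\}$ and let $n\to\infty$. This shows that $P_\theta$ is $C^1$ in the operator norm on bounded functions. By Lemma A.3 and dominated convergence, $\rho_\theta^h(\zeta)$ and $\rho_\theta^1(\zeta)$ are $C^1$ for each $\zeta$, with values and derivatives bounded uniformly in $\zeta$. All these objects are holomorphic in the complex variables.

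Let $\Pi_0$ be the kernel all of whose rows equal $\nu_{\theta_0}$. By Lemma A.4(ii), $I-P_{\theta_0}+\Pi_0$ is invertible. For real $\theta$ near $\theta_0$ we therefore have Schweitzer's formula [17],

$$\nu_\theta=\nu_{\theta_0}(I-P_\theta+\Pi_0)^{-1},$$

which follows from $\nu_\theta(I-P_\theta+\Pi_0)=\nu_{\theta_0}$. It extends $\nu_\theta$ to a family of complex measures that is $C^1$ in total variation and holomorphic in the complex variables. The first claim follows from (A.5) and dominated convergence.

If $B<\infty$, the only dependence on $\theta$ is through $\mathcal L_\theta$, and the cost of a stage is at most $c(1+u-s+V_1)$. The same argument then applies with all $N$ rates complex. $\square$

**Corollary A.1** *The set $J(K)$ is compact and has Lebesgue measure zero.*

**Proof** The function $|\Xi|$ is lower semicontinuous, so $K$ is compact. Each point of $K$ is a critical point of $J$ restricted to the relative interior of some face of $C$, where $C$ itself counts as a face. Each such restriction is partially analytic, after adding a dummy variable $t$ if $\lambda_N$ is fixed on the face. It therefore suffices to show that the critical values of a partially analytic function $f(x,t)$ form a null set.

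We use induction on the dimension $n$ of $x$, following the decomposition idea of Morse [14]. For $n=0$ this is Sard's theorem for a $C^1$ function of one variable. For $n\ge1$ we may assume that the domain is the product of a ball and an interval. Let $Z$ be the set of $t$ for which $f(\cdot,t)$ is constant, and let $(x,t)$ be a critical point.

Suppose that $t\notin Z$. By analyticity, some derivative of $f$ in $x$ is nonzero at $(x,t)$, and the least order of such a derivative is at least two. So there are a derivative $g$ of $f$ in $x$ and an index $i$ with $g(x,t)=0$ and $\partial_{x_i}g(x,t)\ne0$. By Cauchy's formula, $g$ is partially analytic. Apply the implicit function theorem to its complex extension. The set $\{g=0,\ \partial_{x_i}g\ne0\}$ is then covered by countably many graphs, on each of which $x_i$ is a partially analytic function of the other variables. On such a graph, $f$ is partially analytic with $n-1$ analytic variables, and critical points of $f$ remain critical. There are countably many pairs $(g,i)$, so these critical values form a null set by induction.

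Suppose that $t\in Z$. The isolated points of $Z$ give countably many values. Fix $x_0$ in the ball. If $t$ is not isolated in $Z$, differentiation along $Z$ gives $\partial_tf(x_0,t)=\partial_tf(x,t)=0$. So $f(x,t)=f(x_0,t)$ is a critical value of $f(x_0,\cdot)$, and the case $n=0$ applies. $\square$

We turn to the simulation error. Put $\beta_m=\sum_{j=n_m+1}^{n_{m+1}}a(j)$. Since $b(m)\le\beta_m\le b(m)+1/n_{m+1}$, we have

$$\log n_m\sim\frac{m^{1-\alpha}}{1-\alpha},\qquad \beta_m\sim\frac{n_{m+1}-n_m}{n_m}\sim m^{-\alpha}. \tag{A.6}$$

Call a sequence $\{x_m\}$ *negligible* if it satisfies the condition of Kushner and Clark [10]: for every $\tau>0$,

$$\max\Big\{\Big|\sum_{m=k}^lx_m\Big|:\ \sum_{m=k}^l\beta_m\le\tau\Big\}\to0\quad\text{as }k\to\infty .$$

We refer to these ranges of $m$ as windows. The terms of a convergent series form a negligible sequence, as does any sequence that is $o(\beta_m)$.

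Consider either simulation, and let $\vartheta(m)\in C$ be its parameter in batch $m$. Let $\mathcal F_t$ now contain all the perturbations and both simulations up to time $t$. We use only that $\vartheta(m)$ is $\mathcal F_{n_mT}$-measurable. Lemma A.4(i) applies with $\lambda_+=\lambda_{N,\max}$. Put

$$W_m=\max\big(1,\max_i|\Delta_{m,i}|^{-1}\big),\qquad e_m=\frac1{n_m}\max_{n_m<l\le n_{m+1}}\Big|\sum_{j=n_m+1}^l\big(h(q_j)-J(\vartheta(m))\big)\Big|.$$

**Theorem A.2** *Let $0<\kappa<\alpha-1/2$. There is a deterministic sequence $1\le\gamma_m\uparrow\infty$, not depending on how the $\vartheta(m)$ are chosen, such that $\{\gamma_mW_me_m\}$ is a.s. negligible. If $E[V^{p'+1}]<\infty$ for some $p'>p$, one may take $\gamma_m=(m+1)^\kappa$.*

**Proof** Take the variable $Y$ of Lemma A.4 independent of the perturbations. Put $\hat W_m=W_m+W_{m+1}$ and

$$\varepsilon_m=E\big[Y1\{Y>n_m^{1/4}\}\big],\qquad x_m=(n_{m+1}-n_m)\,E\big[\min(1,\hat W_mY/n_m)^2\big].$$

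Then $\varepsilon_m\to0$, and

$$\sum_mx_m\le c\sum_{j\ge1}E\big[\min(1,\hat W_0Y/j)^2\big]\le cE[\hat W_0Y]<\infty .$$

Choose $\gamma_m\uparrow\infty$ so slowly that

$$1\le\gamma_m\le(m+1)^\kappa,\quad \gamma_m^3\varepsilon_m\to0,\quad \sum_m\gamma_m^6x_m<\infty,\quad \gamma_m^3/n_m\text{ is eventually nonincreasing}. \tag{A.7}$$

Under the extra moment, Lemma A.4 with $p'$ in place of $p$ allows $Y$ to have a finite moment of order greater than one. Then $\varepsilon_m$ and $x_m$ decay at least like a negative power of $n_m$. By (A.6), the choice $\gamma_m=(m+1)^\kappa$ satisfies (A.7).

Since $E[W_m^2]<\infty$, the series $\sum\beta_m(W_m-E[W_m])$ converges a.s., and likewise with $W_{m+1}$. So the sums of $\beta_m\hat W_m$ over windows of a given length are a.s. bounded. In the same way, $\sum\beta_m^2\gamma_m^2<\infty$ and $E[\gamma_mW_m1\{W_m>\gamma_m^2\}]\le c/\gamma_m$ imply that

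$$\beta_m\gamma_mW_m1\{W_m>\gamma_m^2\}\ \text{ is a.s. negligible.} \tag{A.8}$$

Write $m(k)=m$ if $s_k\in(n_mT,n_{m+1}T]$, ignoring the finitely many earlier stages. The number of such $k$ is at most $L+1$ plus the number of arrivals in this interval. It is therefore at most $c(n_{m+1}-n_m)$ in conditional mean given the perturbations, and also a.s. for all large $m$. Call stage $k$ *large* if $Y_k>n_{m(k)}^{1/4}$.

*Step 1: large stages.* With $m=m(k)$, put

$$Z_k=\frac{\gamma_m^3\hat W_m}{n_m}\,Y_k\,1\{\text{stage }k\text{ is large}\}.$$

Lemma A.4(i) gives $\sum_kE[\min(1,Z_k)^2]\le c\sum_m\gamma_m^6x_m<\infty$. Hence, a.s., $Z_k\to0$ and the martingale

$$\sum_k\big(\min(1,Z_k)-E[\min(1,Z_k)\mid\mathcal F_{s_k}]\big)$$

converges. For large $m$, the conditional means with $m(k)=m$ add up to at most $c\beta_m\hat W_m\gamma_m^3\varepsilon_m$, which is negligible. Therefore

$$\sum_{k:\,m(k)=m}Z_k\ \text{ is a.s. negligible.} \tag{A.9}$$

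Let $\ell_m$ be $n_m^{-1}$ times the sum of $(1+q_j)^p$ over those $j$ in batch $m$ for which $jT$ lies in a large stage. We claim that $\gamma_mW_m\ell_m$ is negligible. Note that the sum of $(1+q_j)^p$ over stage $k$ is at most $cY_k$.

If $p>0$, then $Z_k\to0$ shows that eventually a large stage lasts at most $n_{m(k)}^{1/(p+1)}$. By (A.6), it meets only the batches $m(k)$ and $m(k)+1$. By (A.7), it contributes at most $cZ_k$ to $\sum_m\gamma_mW_m\ell_m$.

If $p=0$, a stage may meet many batches. However, now $\ell_m\le c\beta_m$, so

$$\gamma_mW_m\ell_m\le\gamma_m^3\ell_m+c\beta_m\gamma_mW_m1\{W_m>\gamma_m^2\}.$$

The last term is covered by (A.8). Since $\gamma_m^3/n_m$ is eventually nonincreasing, stage $k$ contributes at most $cZ_k$ to $\sum_m\gamma_m^3\ell_m$.

In either case, at most one stage that meets a window began before that window. The claim follows from (A.9) and $Z_k\to0$.

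*Step 2: the other stages.* As in [2], we use the Poisson equation, here for the chain of stages. The function

$$\chi_\theta=\sum_{n\ge0}P_\theta^n\big(\rho_\theta^h-J(\theta)\rho_\theta^1\big)$$

is bounded uniformly in $\theta\in C$, and $\chi_\theta-P_\theta\chi_\theta=\rho_\theta^h-J(\theta)\rho_\theta^1$.

Fix $m$, and consider the system that keeps the parameter $\vartheta=\vartheta(m)$ in all later batches. It agrees with the actual system up to time $n_{m+1}T$. For its stages that begin after $n_mT+H$, the variables

$$\xi_k=\sum_{j:\,s_k\le jT<s_{k+1}}\big(h(q_j)-J(\vartheta)\big)+\chi_\vartheta(\zeta_{k+1})-\chi_\vartheta(\zeta_k)$$

are martingale differences with $|\xi_k|\le cY_k$. Thus $\xi_k1\{Y_k\le n_m^{1/4}\}$ is bounded by $cn_m^{1/4}$, and its conditional mean is at most $c\varepsilon_m$ in absolute value. Center these truncated variables. By Doob's inequality, the probability that one of their first $cn_m$ partial sums exceeds $n_m^{7/8}$ in absolute value is at most $cn_m^{-1/4}$. This is summable in $m$, so a.s. the event occurs only finitely often.

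Now fix $l$ in batch $m$. Call a stage *complete* if it begins after $n_mT+H$ and ends by $lT$. The sampling instants $jT$, $n_m<j\le l$, that lie outside complete stages belong to at most $H/T+3$ stages. Each of these that is not large contributes at most $cn_m^{1/4}$ to the sum defining $e_m$. All large stages together contribute at most $cn_m\ell_m$. Over the complete stages that are not large, the terms in $\chi_\vartheta$ telescope, except for a bounded amount at each end and at each large stage. Hence, a.s. for large $m$,

$$e_m\le c\Big(n_m^{-1/8}+\beta_m\varepsilon_m+\ell_m+\frac{\#\{k:\ m(k)=m,\ \text{stage }k\text{ is large}\}}{n_m}\Big).$$

Multiply by $\gamma_mW_m$. The first term is then a.s. summable by (A.6). The second is negligible by (A.7), the third by Step 1, and the fourth by (A.9). $\square$

**Corollary A.2** *For every $\theta\in\Theta$, the limit (2.2) exists a.s. and equals (A.5).*

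**Proof** Apply Theorem A.2 with $\vartheta(m)\equiv\theta$, taking for $C$ any box in $\Theta$ that contains $\theta$. For $n$ in batch $k$,

$$\frac1n\Big|\sum_{j=1}^n\big(h(q_j)-J(\theta)\big)\Big|\le o(1)+\sum_{m\le k}\frac{n_m}{n_k}\,e_m .$$

Group the indices $m$ into windows of length about one, going backward from $k$. The ratios $n_m/n_k$ decay geometrically from window to window. Since $\{e_m\}$ is nonnegative and negligible, the right side tends to zero. $\square$

It remains to analyze the slow recursion. Define its mean field by

$$F_i^\delta(\theta)=E\Big[\frac{J(\pi(\theta+\delta\Delta(0)))-J(\pi(\theta-\delta\Delta(0)))}{2\delta\Delta_{0,i}}\Big].$$

**Lemma A.5** *As $\delta\to0$, we have $F_i^\delta(\theta)=d_i(\theta,\delta)\nabla_iJ(\theta)+o(1)$ uniformly in $\theta\in C$, with $d_i(\theta,\delta)\in[1/2,1]$.*

**Proof** Put $w_j=\pi_j(\lambda_j+\delta\Delta_{0,j})-\pi_j(\lambda_j-\delta\Delta_{0,j})$. Since $\nabla J$ is uniformly continuous on $C$, the numerator equals $\sum_jw_j\nabla_jJ(\theta)+o(\delta)$ uniformly. The remainder contributes $o(1)$, because $E[|\Delta_{0,i}|^{-1}]<\infty$.

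Each $w_j$ is an odd function of $\Delta_{0,j}$. By symmetry and independence, $E[w_j/\Delta_{0,i}]=0$ for $j\ne i$. For small $\delta$, at most one of the two projections in $w_i$ is active, so $w_i/(2\delta\Delta_{0,i})\in[1/2,1]$. $\square$

The next lemma is deterministic. It adapts the Lyapunov argument of [1], and does not require uniqueness of solutions of the limiting o.d.e.

**Lemma A.6** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. Suppose that*

$$\theta(m+1)=\pi\big(\theta(m)-\beta_mv(m)+\xi(m)\big),$$

*where $\{\xi(m)\}$ is negligible and, for all large $m$ and all $i$, $|v_i(m)-d_{m,i}\nabla_iJ(\theta(m))|\le\varepsilon$ with some $d_{m,i}\in[1/2,1]$. Then all limit points of $\{\theta(m)\}$ lie in $K^\eta$, and $\limsup J(\theta(m))-\liminf J(\theta(m))\le\eta$.*

**Proof** Take $\varepsilon\le1$. Interpolate the iterates from index $k$ on as a step function with time steps $\beta_m$. Each coordinate is the Skorokhod reflection, in $[\lambda_{i,\min},\lambda_{i,\max}]$, of the path formed by the unprojected increments. This reflection map is Lipschitz in the supremum norm [9].

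Every sequence of indices $k\to\infty$ has a subsequence along which $\theta(k)$ converges and the interpolations of $v(m)$ converge weakly in $L^2_{\rm loc}$ to some $v(\cdot)$. The interpolated iterates then converge locally uniformly to the reflection $x(\cdot)$ of $x(0)-\int_0^\cdot v$. Call $x$ a *limit path*. It is Lipschitz with a constant $c_0$ that does not depend on $\varepsilon$, and each of its points is a limit point of $\{\theta(m)\}$.

For a.e. $t$, the number $v_i(t)$ is within $\varepsilon$ of the interval with endpoints $\frac12\nabla_iJ(x(t))$ and $\nabla_iJ(x(t))$. For a.e. $t$ at which $x_i$ is interior, $\dot x_i=-v_i$ and $\Xi_i(x)=-\nabla_iJ(x)$. For a.e. $t$ at which $x_i$ is an endpoint, $\dot x_i=0$ and $-v_i$ does not point inward, so $|\Xi_i(x)|\le2\varepsilon$. Consequently

$$\frac d{dt}J(x(t))\le-\tfrac12|\Xi(x(t))|^2+c\varepsilon\quad\text{a.e.} \tag{A.10}$$

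By lower semicontinuity, $|\Xi|$ is bounded away from zero on each compact set disjoint from $K$.

Fix $\omega\in(0,\eta]$. By Corollary A.1 there are finitely many nondegenerate closed intervals, disjoint from $J(K)$, such that every open subinterval of $J(C)$ of length $\omega$ contains one of them. For small $\varepsilon$, (A.10) shows that $J$ decreases strictly along a limit path while its value lies in one of these intervals.

Suppose that $\limsup J(\theta(m))-\liminf J(\theta(m))>\omega$. Then $J(\theta(m))$ crosses one of the intervals upward infinitely often. Let $\bar J$ be its midpoint, and in each crossing let $k$ be the last index with $J(\theta(k))\le\bar J$. The increments of $\theta(m)$ tend to zero, so a limit path from these indices has $J(x(0))=\bar J$. For some small $t>0$ it satisfies $J(x(s))\le\bar J$ on $[0,t]$ and $J(x(t))<\bar J$. The iterates therefore return below $\bar J$ before completing the crossing, contrary to the choice of $k$. Thus

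$$\limsup J(\theta(m))-\liminf J(\theta(m))\le\omega. \tag{A.11}$$

Let $g>0$ be a lower bound for $|\Xi|^2$ at distance at least $\eta/2$ from $K$. A limit path that starts outside $K^\eta$ stays at such a distance for time $\eta/(2c_0)$. For small $\varepsilon$, (A.10) shows that $J$ falls along it by at least $\eta g/(8c_0)$. If $\omega$ was chosen smaller than this, (A.11) is contradicted. Hence no limit point lies outside $K^\eta$. $\square$

**Proof of Theorem 2.1** Part (a) is Theorem A.1 together with Corollary A.2. For the other parts, write (2.3) as

$$\theta(m+1)=\pi\big(\theta(m)-\beta_mF^{\delta_m}(\theta(m))+\xi^{(1)}(m)+\xi^{(2)}(m)\big),$$

where

$$\xi_i^{(1)}(m)=\beta_m\Big(F_i^{\delta_m}(\theta(m))-\frac{J(\pi(\theta(m)+\delta_m\Delta(m)))-J(\pi(\theta(m)-\delta_m\Delta(m)))}{2\delta_m\Delta_{m,i}}\Big)$$

and $\xi^{(2)}(m)$ is the error made in replacing the sampled costs by the corresponding values of $J$.

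The vector $\Delta(m)$ is independent of $\theta(0),\dots,\theta(m)$ and of the earlier perturbations, so the $\xi^{(1)}(m)$ are martingale differences. Since $J$ is Lipschitz on $C$, their second moments are at most $c\beta_m^2$, whatever the value of $\delta_m$. Their series converges a.s., so they are negligible.

Let $e_m^1$ and $e_m^2$ be the errors $e_m$ of the two simulations. Summation by parts gives

$$|\xi_i^{(2)}(m)|\le\frac{W_m(e_m^1+e_m^2)}{2\delta_m}.$$

In both (b) and (c) we have $1/\delta_m\le c\gamma_m$. So $\{\xi^{(2)}(m)\}$ is a.s. negligible by Theorem A.2.

Given $\eta$, take $\varepsilon$ from Lemma A.6. Then take $\bar\delta$ so that Lemma A.5 holds with error at most $\varepsilon$ for all $\delta\le\bar\delta$. This proves (b). If $\delta_m\to0$, Lemma A.6 applies for every $\eta>0$, which proves (c). The explicit choice of $\delta_m$ comes from the last assertion of Theorem A.2.

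Symmetry was used only to obtain $E[w_j]=0$ in Lemma A.5. On the event described in the Remark, $w_j=2\delta_m\Delta_{0,j}$ at $\theta=\theta(m)$ for all large $m$, so mean zero suffices there. $\square$

## References

[1] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44:328–348, 2005.

[2] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] S. Bhatnagar and V. S. Borkar. Multiscale stochastic approximation for parametric optimization of hidden Markov models. *Probab. Engrg. Inform. Sci.*, 11:509–522, 1997.

[4] S. Bhatnagar, M. C. Fu, and S. I. Marcus. Optimal multilevel feedback policies for ABR flow control using two timescale SPSA. Technical Report 99-18, Institute for Systems Research, University of Maryland, 1999.

[5] S. Bhatnagar, M. C. Fu, S. I. Marcus, and P. J. Fard. Optimal structured feedback policies for ABR flow control using two-timescale SPSA. *IEEE/ACM Trans. Networking*, 9(4):479–491, 2001.

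[6] X. Chen, G. Hong, and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

[7] P. W. Glynn and P. L'Ecuyer. Likelihood ratio gradient estimation for stochastic recursions. *Adv. Appl. Probab.*, 27:1019–1053, 1995.

[8] A. Gut. *Stopped Random Walks: Limit Theorems and Applications*. Second edition, Springer, 2009.

[9] Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.*, 35:1740–1768, 2007.

[10] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[11] G. Last. Perturbation analysis of Poisson processes. *Bernoulli*, 20:486–513, 2014.

[12] P. L'Ecuyer and P. W. Glynn. Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state. *Management Science*, 40:1562–1578, 1994.

[13] H. Liu, Q. Li, and H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792, 2023.

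[14] A. P. Morse. The behavior of a function on its critical set. *Ann. of Math.*, 40:62–70, 1939.

[15] M. F. Neuts. *Structured Stochastic Matrices of M/G/1 Type and Their Applications*. Marcel Dekker, 1989.

[16] C.-H. Rhee and P. W. Glynn. Lyapunov conditions for differentiability of Markov chain expectations: the absolutely continuous case. arXiv:1707.03870, 2017.

[17] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5:401–413, 1968.

[18] R. Singh, V. S. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

[19] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 37(3):332–341, 1992.

[20] V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

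[21] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.
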